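\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Sharp Weyl Inequalities for Asymmetric Matrices with Real Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized principal component clustering (NPCC) detects communities through an asymmetric matrix with real eigenvalues, and its analysis was left open for lack of a Weyl inequality \citep{QW}. We determine, up to absolute constants, what replaces Weyl's inequality for such matrices. Let two $n\times n$ matrices, $n\geq2$, have real eigenvalues, spectral norm at most one, and distance at most $\eps=e^{-L}$ with $L\geq1$. The largest possible difference between their ordered eigenvalues has exact order
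\[
\eps^{1/n}\min\Big\{1,\ \frac{\log(2+n^{2}/L)}{\min\{L,n\}}\Big\}.
\]
Thus order $\log n$ digits of such a matrix determine every eigenvalue to a fixed small accuracy, whereas a general matrix needs order $n$ digits. If both matrices are diagonally symmetrizable, as in NPCC, the exact order is $\min\{1,\sqrt{\eps\log n}\}$. Neither bound involves a condition number or an eigengap. We also find the exact order to which $k$ leading coefficients determine the largest root of a polynomial with roots in $[-1,1]$, closing the gap left by \cite{AOSS}. Finally, we bound the error rate of NPCC, uniformly in its regularizer, in degree-corrected blockmodels with comparable community sizes, comparable degree parameters, and comparable expected degrees above a large multiple of $\log n$.
\end{abstract}

\textbf{keyword:} Weyl's inequality; spectral variation; symmetrizable matrices; real-rooted polynomials; community detection

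MSC[2020]: 15A42; 26C10; 62H30

\section{Introduction}
Spectral methods are among the most widely used tools for community detection \citep{RSC,SCORE,LR}. Their analysis usually starts from the inequality of \cite{Weyl}: the ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference. Many network matrices, however, are asymmetric and still have real eigenvalues. One example is the transition matrix of a random walk on an undirected graph. Another is the column-normalized regularized Laplacian behind the NPCC method of \cite{QW}. Those authors showed that its eigenvalues are real, and they named the absence of a Weyl inequality as the obstacle to a theory of NPCC. This leads to a basic question. If two matrices are close and both have real eigenvalues, how close must the eigenvalues be?

Existing answers go in two directions. The first ignores that the eigenvalues are real. For matrices of norm at most one at distance $\eps$, the eigenvalues can be matched to within $O(\eps^{1/n})$ \citep{Elsner,Phillips,BEK}. This says nothing until $\eps$ is exponentially small in $n$. The second direction assumes more. \cite{Lax} requires all real linear combinations of the two matrices to have real eigenvalues, and Bronshtein's theorem, surveyed by \cite{PR}, requires a smooth path of such matrices. \cite{Kahan} requires one matrix to be Hermitian. The bounds of \cite{BKL} and \cite{Xu} depend on eigenvector or Jordan bases, which can be arbitrarily ill-conditioned. To our knowledge, the optimal bound under the sole assumption of real eigenvalues was not known.

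In this paper we make three contributions. The first is that optimal bound, for every $n$ and every $\eps=e^{-L}\leq 1/e$ (Theorem \ref{main}). For matrices of norm at most one and $n\geq2$, it has order $\min\{1,(\log n)/L\}$ when $L\leq n$. It has order $\eps^{1/n}\log(2+n^{2}/L)/n$ when $L\geq n$. Real eigenvalues therefore reduce the precision needed for a fixed accuracy from exponential to polynomial in $n$. The proof also settles a problem on real-rooted polynomials. For $k>\log n$, \cite{AOSS} showed that the uncertainty in the largest root, given $k$ leading coefficients, lies between the orders $(\log(2n/k)/k)^{2}$ and $((\log n)/k)^{2}$. We show that it is $(\log(2(n-k))/k)^{2}$ (Theorem \ref{poly}).

The second contribution concerns products of a symmetric matrix and a positive diagonal matrix, the class to which both examples above belong. Here the optimal bound is $\min\{1,\sqrt{\eps\log n}\}$, however different the two diagonal factors are (Theorem \ref{diag}). Both the square root and the logarithm are necessary, even for column-normalized nonnegative symmetric matrices. The third contribution is an error bound for NPCC that holds for all values of the regularizer at once. It assumes comparable community sizes and degree parameters, and comparable degrees of order at least $\log n$ (Theorem \ref{npcc}).

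Section \ref{sec2} formulates the problem and reviews the known bounds. Section \ref{sec3} treats matrices with real eigenvalues, and section \ref{sec4} treats diagonally symmetrizable matrices. Section \ref{sec5} returns to NPCC, and section \ref{sec6} is a discussion. Proofs are in the Appendix.

\section{Problem Formulation and Review of Perturbation Bounds}\label{sec2}
We write $\|\cdot\|$ for the spectral norm of a matrix or the $l_{2}$-norm of a vector, and $\|\cdot\|_{F}$ for the Frobenius norm. A \emph{contraction} is a matrix of norm at most one. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $a\asymp b$ means $cb\leq a\leq Cb$. The Fourier transform is $\hat f(t)=\int e^{-itx}f(x)\,dx$, and $T_{k}$ is the Chebyshev polynomial with $T_{k}(\cos\vartheta)=\cos k\vartheta$.

For a real or complex $n\times n$ matrix $N$ with real eigenvalues, we order them by value, $\lambda_{1}(N)\geq\cdots\geq\lambda_{n}(N)$, and put
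\[
\Delta(N,\tilde N)=\max_{1\leq j\leq n}|\lambda_{j}(N)-\lambda_{j}(\tilde N)|.
\]
The same notation is used for the roots of real-rooted polynomials.

\begin{defin}\label{def}
(a) $\omega_{n}(\eps)$ is the supremum of $\Delta(N,\tilde N)$ over all $n\times n$ contractions $N,\tilde N$ with real eigenvalues and $\|N-\tilde N\|\leq\eps$.

(b) A real matrix $N$ is \emph{diagonally symmetrizable} if $N=YU$ with $Y$ symmetric and $U$ positive diagonal. Its \emph{symmetrization} is the symmetric matrix $S=U^{1/2}YU^{1/2}=U^{1/2}NU^{-1/2}$.
\end{defin}
If $Y$ has nonzero columns $Y_{j}$, the choice $U_{jj}=1/\|Y_{j}\|$ gives the column-normalized matrix $N^{Y}$ of \cite{QW}. Table \ref{tab} places our results among the classical ones.

\begin{table}[h!]
\centering\footnotesize
\caption{Exact order of the worst eigenvalue matching distance between two $n\times n$ contractions at distance $\eps\leq1/e$, for $n\geq2$.}\label{tab}
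\begin{tabular}{lll}
\toprule
Assumption & Order & Source\\
\midrule
both Hermitian & $\eps$ & \cite{Weyl}\\
one Hermitian, one with real eigenvalues & $\min\{1,\eps\log n\}$ & \cite{Kahan}\\
both diagonally symmetrizable & $\min\{1,\sqrt{\eps\log n}\}$ & Theorem \ref{diag}\\
both with real eigenvalues & $\Psi_{n}(\eps)$ in (\ref{Psi}) & Theorem \ref{main}\\
none & $\eps^{1/n}$ & \cite{BEK}\\
\bottomrule
\end{tabular}
\end{table}

\section{Matrices with Real Eigenvalues}\label{sec3}
We first turn the problem into one about an integer-valued function with few low frequencies. We then treat polynomials, and finally matrices.

\subsection{Analysis of the counting functions}
For real-rooted polynomials $p,q$ of the same degree, define
\[
\xi_{p,q}(x)=\#\{j:\lambda_{j}(p)>x\}-\#\{j:\lambda_{j}(q)>x\}.
\]
After exchanging $p$ and $q$ if necessary, $\xi_{p,q}\geq1$ on an interval of length $\Delta(p,q)$. For smooth $f$,
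\begin{equation}\label{trace}
\sum_{j}\big[f(\lambda_{j}(p))-f(\lambda_{j}(q))\big]=\int f'(x)\,\xi_{p,q}(x)\,dx .
\end{equation}
By Rolle's theorem, differentiation lowers the number of roots above $x$ by $0$ or $1$. Hence
\begin{equation}\label{rolle}
\|\xi_{p,q}-\xi_{p',q'}\|_{\infty}\leq1 .
\end{equation}

The first lemma bounds the length of an interval on which such a function can stay positive.
\begin{lem}\label{scales}
Let $\Lambda>0$ and $R\geq1$. Let $\xi_{0},\ldots,\xi_{J}$ be bounded, compactly supported real functions with $\xi_{J}=0$ and
\[
\max_{0\leq j<J}\|\xi_{j}-\xi_{j+1}\|_{\infty}\leq R,\qquad
\sum_{j=0}^{J-1}\int_{|t|\leq2^{j}\Lambda}|\hat\xi_{j}(t)|\,dt\leq1 .
\]
If $\xi_{0}\geq1$ on an interval of length $h$, then $h\leq C\log(2R)/\Lambda$.
\end{lem}
The next lemma supplies the hypothesis on frequencies.
\begin{lem}\label{low}
Let $N,\tilde N$ be $n\times n$ contractions with real eigenvalues and $\|N-\tilde N\|\leq\eps=e^{-L}$. For $1\leq m\leq n$, let $p_{m},q_{m}$ be the $(n-m)$-th derivatives of their characteristic polynomials, scaled to be monic, and put $\xi^{[m]}=\xi_{p_{m},q_{m}}$. Then:

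(a) $|\hat\xi^{[n]}(t)|\leq n\eps e^{|t|}$ for all real $t$.

(b) If $L\geq7n$ and $\Lambda_{m}=me^{L/m}/(5e^{5})$, then $\int_{|t|\leq\Lambda_{m}}|\hat\xi^{[m]}(t)|\,dt\leq4me^{-4m}$.
\end{lem}
These two lemmas explain the quantity $n^{2}/L$ in our main result. About $n^{2}/L$ differentiations double the frequency gap $\Lambda_{m}$. By (\ref{rolle}), they change the counting function by no more than their number.

\subsection{Polynomials with common leading coefficients}
For $1\leq k<n$, let $\mathcal P_{n,k}$ be the set of pairs $(p,q)$ of monic polynomials of degree $n$, with all roots in $[-1,1]$, such that $\deg(p-q)<n-k$. By Newton's identities, the last condition says that the first $k$ power sums of the roots agree. Put
\[
\rho(n,k)=\min\Big\{1,\ \frac{\log(2(n-k))}{k}\Big\}.
\]
\begin{thm}\label{poly}
For all $1\leq k<n$,
\[
\sup_{\mathcal P_{n,k}}\Delta(p,q)\asymp\rho(n,k),\qquad
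\sup_{\mathcal P_{n,k}}|\lambda_{1}(p)-\lambda_{1}(q)|\asymp\rho(n,k)^{2}.
\]
\end{thm}
At $k=\lfloor n/2\rfloor$ the second statement improves the lower bound of \cite{AOSS} by a factor $\log^{2}n$. At $k=n-1$ it improves their upper bound by the same factor. Their examples are compositions with Chebyshev polynomials, which repeat one pattern across the whole interval. We use a single small cluster of roots, and we correct its moments by one polynomial division.

\subsection{Bound of the eigenvalue variation}
The following lemma converts polynomial examples into matrix examples.
\begin{lem}\label{realize}
Let $(p,q)\in\mathcal P_{n,k}$, $0<\eps\leq1/e$ and $\delta=(\eps/n)^{1/(k+1)}/16$. There are real contractions $N,\tilde N$ with eigenvalues $\delta\lambda_{j}(p)$ and $\delta\lambda_{j}(q)$, respectively, such that $N-\tilde N$ has rank at most one and norm at most $\eps$.
\end{lem}
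We can now state the main result.
\begin{thm}\label{main}
For every $n\geq1$ and every $\eps=e^{-L}$ with $L\geq1$,
\begin{equation}\label{Psi}
\omega_{n}(\eps)\asymp\Psi_{n}(\eps):=\eps^{1/n}\min\Big\{1,\ \frac{\log(2+n^{2}/L)}{\min\{L,n\}}\Big\}.
\end{equation}
The lower bound is attained by real matrices whose difference has rank one.
\end{thm}
For $n\geq2$, the formula has four regimes:
\[
\omega_{n}(e^{-L})\asymp
\begin{cases}
1, & 1\leq L\leq\log n,\\
(\log n)/L, & \max\{1,\log n\}\leq L\leq n,\\
e^{-L/n}\log(2n^{2}/L)/n, & n\leq L\leq n^{2},\\
e^{-L/n}/n, & L\geq n^{2}.
\end{cases}
\]
The upper bound in the second regime is a comparison of moments, in the spirit of \cite{KV} and \cite{AOSS}. The last two regimes use the whole chain of derivatives.

Theorem \ref{main} also covers perturbations that destroy the reality of the spectrum. Suppose that $N$ is a contraction with real eigenvalues, and that we observe an arbitrary $M$ with $\|M-N\|\leq\eps/2$. Any contraction with real eigenvalues within $\eps/2$ of $M$ gives all eigenvalues of $N$ with error at most $\omega_{n}(\eps)$. No estimator can guarantee an error below $\omega_{n}(\eps)/2$, since $M$ may be the midpoint of a worst pair. Hence, for $(\log 2n)/n\leq h\leq c$, accuracy $h$ is determined by order $(\log n)/h$ digits and by no fewer. For general matrices the number is of order $n\log(1/h)$.

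\section{Diagonally Symmetrizable Matrices}\label{sec4}
Let $N=YU$ and $\tilde N=\tilde Y\tilde U$ be diagonally symmetrizable $n\times n$ matrices, with symmetrizations $S$ and $\tilde S$. Closeness of $N$ and $\tilde N$ does not force $U$ and $\tilde U$ to be close, or even comparable. Let $\kappa$ be the condition number of $U\tilde U^{-1}$, and put
\[
\Gamma=\log\big(2+\min\{n,\log\kappa\}\big).
\]

\subsection{Entrywise multipliers}
Call $a=(a_{ij})$ a \emph{difference array} if $a_{ij}=x_{j}-x_{i}$ for some $x\in\mathbb R^{n}$. For a function $g$, write $g(a)M$ for the matrix with entries $g(a_{ij})M_{ij}$. Note that $(g(a)M)^{T}=g(-a)M^{T}$.
\begin{lem}\label{mult}
Let $a$ be an $n\times n$ difference array.

(a) If $g(s)=\int e^{ius}\,d\nu(u)$, then $\|g(a)M\|\leq|\nu|(\mathbb R)\,\|M\|$.

(b) If $g'$ is a Schwartz function, then
\[
\|g(a)M\|\leq C_{g}\log\big(2+\min\{n,\max_{i,j}|a_{ij}|\}\big)\|M\|.
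\]

(c) If $W=e^{-a}F+e^{a}F^{T}$, then $\|W\|\leq\delta\|e^{a}W\|+2\|F\|/\delta$ for all $0<\delta\leq1$.
\end{lem}
Part (a) is a standard device for operator inequalities \citep{BP}. The dependence on $n$ in part (b) is the classical bound for triangular truncation \citep{KP}.

\subsection{Bound for the symmetrizations}
\begin{thm}\label{diag}
(a) For all diagonally symmetrizable $N$ and $\tilde N$,
\[
\Delta(N,\tilde N)\leq\|S-\tilde S\|\leq C\sqrt{\Gamma\,\|N-\tilde N\|\max\{\|N\|,\|\tilde N\|\}} .
\]

(b) For $n\geq2$ and $0<\eps\leq1$, there are entrywise nonnegative, diagonally symmetrizable $n\times n$ contractions with
\[
\|N-\tilde N\|\leq\eps,\qquad\Delta(N,\tilde N)\geq c\min\{1,\sqrt{\eps\log n}\}.
\]
For $n\geq4$, these two inequalities also hold for some column-normalized matrices $N^{Y},N^{\tilde Y}$ of norm at most $2$, with $Y,\tilde Y$ symmetric and nonnegative.
\end{thm}
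Part (a) is a Weyl inequality for the class considered by \cite{QW}. Since it bounds $S-\tilde S$ itself, the usual eigenvector perturbation bounds for symmetric matrices apply as well. For $\eps=1/\log n$, the contractions in part (b) have $\log\log\kappa\asymp\log n$, so the dependence on $\kappa$ is also optimal.

The proof gives a further result for general eigenvector bases.
\begin{cor}\label{cond}
Let $N,\tilde N$ be $n\times n$ matrices that are diagonalizable over $\mathbb R$, by eigenvector matrices with condition numbers $\kappa_{1}\leq\kappa_{2}$. Then
\[
\Delta(N,\tilde N)\leq C\kappa_{1}\log\big(2+\min\{n,\log\kappa_{2}\}\big)\|N-\tilde N\|.
\]
\end{cor}
The dimension-free factor in \cite{BKL} is $\sqrt{\kappa_{1}\kappa_{2}}$. When one matrix is symmetric, Corollary \ref{cond} replaces the order $\sqrt{\kappa_{2}}$ by $\log\log\kappa_{2}$.

\section{Application to Normalized Principal Component Clustering}\label{sec5}
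Under the degree-corrected stochastic blockmodel \citep{DCSBM}, node $i$ has a community $g_{i}\in\{1,\ldots,K\}$, where $K\geq2$, and a weight $\theta_{i}>0$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij}$, where $\Omega_{ij}=\theta_{i}\theta_{j}P_{g_{i}g_{j}}\in[0,1]$ for all $i,j$ and $P$ is symmetric and nonsingular. Put $d=n\max_{i,j}\Omega_{ij}$, and let $\sigma_{K}(\cdot)$ denote the $K$-th largest singular value.

\subsection{The algorithm of NPCC}
Let $D$ be the diagonal matrix of degrees. For $\tau\geq0$, put $D_{\tau}=D+\tau I$ and $L_{\tau}=D_{\tau}^{-1/2}AD_{\tau}^{-1/2}$, and write $N^{L_{\tau}}=L_{\tau}U$. The algorithm of \cite{QW} has three steps.
\begin{enumerate}
\item Take the $K$ eigenvalues of $N^{L_{\tau}}$ of largest magnitude. Form the $n\times K$ matrix $\check X$ whose columns are the unit right eigenvectors multiplied by these eigenvalues.
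\item Scale the rows of $\check X$ to unit length to obtain $\check X^{*}$.
\item Cluster the rows of $\check X^{*}$ by $k$-means with $K$ centers.
\end{enumerate}
We choose the eigenvectors orthogonal for the inner product $x^{T}Uy$, which is automatic for distinct eigenvalues. A zero row is replaced by any unit vector, and $k$-means refers to a global minimizer.

\subsection{Bound of the error rate of NPCC}
We make two assumptions, for a fixed constant $C_{0}$.

(A1) $\max_{i}\theta_{i}\leq C_{0}\min_{i}\theta_{i}$, and each community has at least $n/C_{0}$ nodes.

(A2) $\sum_{j}\Omega_{ij}\geq d/C_{0}$ for every $i$.

\begin{thm}\label{npcc}
Under (A1) and (A2), there is a constant $C$, depending only on $C_{0}$, with the following property. If $d\geq C\log n$, then with probability at least $1-n^{-3}$, simultaneously for all $\tau\geq0$, the fraction of nodes misclassified by NPCC, up to a permutation of the labels, is at most $Cd/\sigma_{K}(\Omega)^{2}$.
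\end{thm}
Under these assumptions NPCC is therefore consistent when $\sigma_{K}(\Omega)/\sqrt d\to\infty$, for any choice of $\tau$, including a data-dependent one. The rate is the one that \cite{LR} obtain for adjacency spectral clustering in the blockmodel, and we follow their argument for $k$-means. The proof needs only the symmetrization, because we can choose a comparison matrix with the same $U$.

This choice matters. \cite{QW} proposed to compare $N^{L_{\tau}}$ with $N^{\mathscr L_{\tau}}$, where $\mathscr L_{\tau}$ is built from $\Omega$ in place of $A$. Under (A2), every column of $N^{\mathscr L_{\tau}}$ sums to at least $c\sqrt n$, with $c$ depending on $C_{0}$. Column $j$ of $N^{L_{\tau}}$ sums to at most $\sqrt{D_{jj}}$. The top eigenvalue of a nonnegative matrix lies between its extreme column sums. So for $C\log n\leq d=o(n)$, the two top eigenvalues differ by order $\sqrt n$ with high probability.

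\section{Discussion}\label{sec6}
We have found the optimal form of Weyl's inequality for matrices with real eigenvalues and for diagonally symmetrizable matrices. In both classes the eigenvalues are far more stable than for general matrices, although the eigenvector bases may be arbitrarily ill-conditioned.

Several questions remain. We have not optimized the absolute constants. The estimator described after Theorem \ref{main} is not claimed to be efficient. Block-diagonal factors $U$ interpolate between our two classes, and we do not know the optimal bound in terms of the block size. Finally, Theorem \ref{npcc} does not cover severe degree heterogeneity or degrees below $\log n$.

\appendix
\section{Proofs for Section \ref{sec3}}
\subsection{Proof of Lemma \ref{scales}}
We use Jackson's kernel, the probability density $v(x)$ proportional to $x^{-4}\sin^{4}(x/4)$. It satisfies $0\leq\hat v\leq1$, $\hat v=0$ outside $(-1,1)$, and $C_{1}:=2\int|x|v(x)\,dx<\infty$. Put $v_{\Lambda}(x)=\Lambda v(\Lambda x)$.

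Let $I$ be an interval of length $h>0$, and let $H\geq1$ be an integer. Let $u$ be the uniform density on $\{x/H:x\in I\}$. Define the convolution powers
\[
\phi=u^{*H},\qquad\psi_{\Lambda}=(u-u*v_{\Lambda})^{*H}.
\]
Then $\phi$ is a probability density on $I$. Since $\|u-u(\cdot-x)\|_{1}\leq2|x|H/h$, we have
\begin{equation}\label{psi}
\|\psi_{\Lambda}\|_{1}\leq\Big(\frac{C_{1}H}{h\Lambda}\Big)^{H},\qquad
\hat\psi_{\Lambda}(t)=\hat\phi(t)\big(1-\hat v(t/\Lambda)\big)^{H}.
\end{equation}

Take for $I$ the interval in the lemma. Put $f_{-1}=\phi$ and $f_{j}=\psi_{2^{j}\Lambda}$ for $j\geq0$. Because $\xi_{J}=0$, summation by parts gives
\[
1\leq\int\xi_{0}\phi=\sum_{j=0}^{J-1}\int\xi_{j}(f_{j-1}-f_{j})+\sum_{j=0}^{J-1}\int(\xi_{j}-\xi_{j+1})f_{j}.
\]
By (\ref{psi}), the Fourier transform of $f_{j-1}-f_{j}$ has modulus at most one and vanishes for $|t|\geq2^{j}\Lambda$. By Parseval's identity the first sum is at most $1/(2\pi)$. The second sum is at most $2R(C_{1}H/(h\Lambda))^{H}$. Choose $H=\lceil\log4R\rceil$. If $h\Lambda\geq eC_{1}H$, the second sum is at most $1/2$, which is a contradiction. \done

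\subsection{Proof of Lemma \ref{low}}
(a) By (\ref{trace}), $-it\,\hat\xi^{[n]}(t)=\operatorname{tr}(e^{-itN}-e^{-it\tilde N})$. Since $\|N^{j}-\tilde N^{j}\|\leq j\eps$, the exponential series bounds the modulus of this trace by $n\eps|t|e^{|t|}$.

(b) The coefficient of $z^{n-j}$ in $\det(zI-N)$ is $(-1)^{j}\operatorname{tr}\wedge^{j}N$. Telescoping the tensor powers gives $\|\wedge^{j}N-\wedge^{j}\tilde N\|\leq j\eps$. So the coefficients of $z^{n-j}$ in $p_{n}$ and $q_{n}$ differ by at most $j\binom nj\eps$, a bound due to \cite{BF}. Passing from $p_{n}$ to $p_{m}$ multiplies the $j$-th coefficient by $\binom mj/\binom nj$. Therefore, for $|z|\leq2$,
\[
|p_{m}(z)-q_{m}(z)|\leq\eps\sum_{j=1}^{m}j\binom mj2^{m-j}=\eps m3^{m-1}\leq\eps5^{m}.
\]

Put $y=5e^{5}\eps^{1/m}=m/\Lambda_{m}$. Since $L\geq7n$, we have $y\leq1$. Let $G$ be the union of the open discs of radius $y$ centered at the roots of $p_{m}$, which lie in $[-1,1]$. Its boundary consists of finitely many arcs, of total length at most $2\pi my$. On $\partial G$ we have $|z|\leq2$, $|\operatorname{Im}z|\leq y$ and $|p_{m}(z)|\geq y^{m}$. Hence $|q_{m}/p_{m}-1|\leq e^{-5m}$ there.

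By Rouch\'e's theorem all roots of $q_{m}$ lie in $G$. Moreover, the principal logarithm of $q_{m}/p_{m}$ has modulus at most $2e^{-5m}$ on $\partial G$. Apply (\ref{trace}) to an entire $f$ with $f'(z)=e^{-itz}$. The residue theorem and integration by parts give
\[
\hat\xi^{[m]}(t)=\frac1{2\pi i}\oint_{\partial G}f\Big(\frac{p_{m}'}{p_{m}}-\frac{q_{m}'}{q_{m}}\Big)dz
=\frac1{2\pi i}\oint_{\partial G}e^{-itz}\log\frac{q_{m}}{p_{m}}\,dz .
\]
Thus $|\hat\xi^{[m]}(t)|\leq2my\,e^{-5m+|t|y}$. Integrating over $|t|\leq m/y$ proves (b). \done

\subsection{Proof of Theorem \ref{poly}}
Write $\rho=\rho(n,k)$.

\emph{Upper bounds.} Let $(p,q)\in\mathcal P_{n,k}$ and $\xi=\xi_{p,q}$. The $(n-k)$-th derivatives of $p$ and $q$ coincide, so (\ref{rolle}) gives $\|\xi\|_{\infty}\leq n-k$. Let $\zeta$ be the odd $2\pi$-periodic function equal to $\xi(\cos\vartheta)$ on $(0,\pi)$. For $1\leq l\leq k$, (\ref{trace}) gives
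\[
l\int_{0}^{\pi}\zeta(\vartheta)\sin(l\vartheta)\,d\vartheta=\int T_{l}'\,\xi=0 .
\]
So $\zeta$ is orthogonal to all trigonometric polynomials of degree at most $k$.

Suppose that $\lambda_{j}(p)>\lambda_{j}(q)$. Then $\zeta\geq1$ on $I=(\arccos\lambda_{j}(p),\arccos\lambda_{j}(q))$. Let $h$ be the length of $I$, and construct $\phi$ and $\psi_{k}$ as in (\ref{psi}), with $H=\lceil\log(2(n-k))\rceil$. The Fourier transform of $\phi-\psi_{k}$ vanishes outside $[-k,k]$. Its $2\pi$-periodization is therefore a trigonometric polynomial of degree at most $k$, and
\[
1\leq\int_{\mathbb R}\zeta\phi=\int_{\mathbb R}\zeta\psi_{k}\leq(n-k)\Big(\frac{C_{1}H}{hk}\Big)^{H}.
\]
Hence $h\leq\min\{\pi,eC_{1}H/k\}$. By symmetry,
\begin{equation}\label{angle}
|\arccos\lambda_{j}(p)-\arccos\lambda_{j}(q)|\leq C\rho\qquad\text{for all }j .
\end{equation}
This gives $\Delta(p,q)\leq C\rho$. If $\lambda_{1}(p)>\lambda_{1}(q)$, stretch $[-1,\lambda_{1}(p)]$ affinely onto $[-1,1]$. The new pair is in $\mathcal P_{n,k}$, and its gap between largest roots is no smaller. By (\ref{angle}) and $1-\cos\vartheta\leq\vartheta^{2}/2$, that gap is at most $C\rho^{2}$.

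\emph{An auxiliary estimate.} Let $P,Q$ be monic of degree $r$, with roots in $[-\delta,\delta]$ and equal power sums of orders $1,\ldots,H$, where $H\geq1$. For $|z|\geq2\delta$, the expansion at infinity gives
\[
|\log(P/Q)(z)|\leq2r\sum_{j>H}\frac{(\delta/|z|)^{j}}{j}\leq2r(\delta/|z|)^{H+1}.
\]
Whenever the last expression is at most one, it follows that
\begin{equation}\label{ratio}
|P(z)/Q(z)-1|\leq4r(\delta/|z|)^{H+1}.
\end{equation}

\emph{Lower bound for the largest root.} We construct $(p,q)\in\mathcal P_{n,k}$ with
\begin{equation}\label{edge}
\lambda_{1}(p)=1,\qquad\lambda_{1}(q)\leq1-c\rho^{2}.
\end{equation}
Throughout, we make polynomials monic and raise their degree to $n$ by a common factor that is a power of $z+1$. If $n-k<16$, the pair $T_{k+1}-1$, $T_{k+1}+1$ used by \cite{AOSS} suffices, since its largest roots are $1$ and $\cos(\pi/(k+1))$. Otherwise, put
\[
H=\min\{k,\lfloor\log_{16}(n-k)\rfloor\},\qquad s=\Big(\frac{H}{20k}\Big)^{2}\geq c\rho^{2}.
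\]

By Lagrange's formula, every polynomial $F$ of degree at most $H$ satisfies
\[
F(1+s)=\sum_{j=0}^{H}w_{j}F(1-js/H),\qquad w_{j}=(-1)^{j}\binom{H+j-1}{j}\binom{2H}{H-j}.
\]
The $w_{j}$ are integers, $\sum w_{j}=1$ and $\sum|w_{j}|\leq16^{H}$. Let $Q$ be monic with the roots $1-js/H$, $j$ even, of multiplicity $w_{j}$. Let $P$ be monic with the roots $1-js/H$, $j$ odd, of multiplicity $|w_{j}|$, and the simple root $1+s$. They have the same degree $r\leq16^{H}\leq n-k$ and the same first $H$ power sums. Put $f=P/Q-1$. By (\ref{ratio}), centered at $1$,
\[
|f(z)|\leq\eta:=4\cdot16^{H}\,100^{-H-1}\qquad\text{for }|z-1|\geq100s .
\]
The roots of $T_{k}$ lie in $[-1,1]$, so for $|z-1|\leq200s$,
\[
|T_{k}(z)|\leq T_{k}(1+200s)\leq e^{k\sqrt{400s}}=e^{H}.
\]

Now divide: $PT_{k}=QT+V$ with $\deg V<r$. The real polynomial $T$ has the same degree and leading coefficient as $T_{k}$, and $T-T_{k}=T_{k}f-V/Q$. The function $V/Q$ is analytic for $|z-1|>s$ and vanishes at infinity, and it differs from $T_{k}f$ by a polynomial. So for $|x-1|\geq200s$, Cauchy's formula gives
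\[
\Big|\frac{V(x)}{Q(x)}\Big|=\Big|\frac1{2\pi i}\oint_{|z-1|=100s}\frac{T_{k}(z)f(z)}{x-z}\,dz\Big|\leq e^{H}\eta .
\]
Therefore $|T-T_{k}|\leq2e^{H}\eta<1$ on the circle $|x-1|=200s$ and on the part of $[-1,1]$ outside it. The maximum principle extends this bound to the inside of the circle, and hence to all of $[-1,1]$.

It follows that $T$ alternates in sign at the $k+1$ points $\cos(j\pi/k)$. So all its $k$ roots lie in $(-1,1)$. The polynomials $PT_{k}$ and $QT$ are thus real-rooted of degree $r+k$, and their difference has degree less than $r$. Their largest roots are $1+s$ and $1$. Mapping $[-1,1+s]$ affinely onto $[-1,1]$ gives (\ref{edge}).

\emph{Lower bound for $\Delta$.} If $k=1$ or $k=n-1$, then $\rho\leq1/k$, and we use $T_{k+1}\mp1$ again. Their roots are the points $\cos(j\pi/(k+1))$, $0\leq j\leq k+1$, with $j$ even and $j$ odd, respectively. The point with $j=\lfloor(k+1)/2\rfloor$ is at distance at least $c/k$ from all the others, so $\Delta\geq c/k$.

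Otherwise put $n'=\lfloor n/2\rfloor$ and $k'=\lfloor k/2\rfloor$. Then $1\leq k'<n'$ and $\rho(n',k')\geq c\rho$. Take $(p,q)\in\mathcal P_{n',k'}$ satisfying (\ref{edge}). Since $2k'+1\geq k$, the polynomials $p(1-2z^{2})$ and $q(1-2z^{2})$ yield a pair in $\mathcal P_{n,k}$. The first vanishes at $0$, and the second has no root in $(-c\rho,c\rho)$. \done

\subsection{Proof of Lemma \ref{realize}}
Multiply all roots by $\delta$, and call the resulting monic polynomials $p$ and $q$ again. Write $\lambda_{j}=\lambda_{j}(p)$. Let $N$ be upper bidiagonal, with diagonal $\lambda_{1},\ldots,\lambda_{n}$ and all superdiagonal entries equal to $1/2$. Put $\tilde N=N+e_{n}w^{T}$ with $w\in\mathbb R^{n}$. The $(j,n)$ entry of $(zI-N)^{-1}$ is $2^{j-n}\prod_{l\geq j}(z-\lambda_{l})^{-1}$, so
\[
\det(zI-\tilde N)=p(z)-\sum_{j=1}^{n}2^{j-n}w_{j}\prod_{l<j}(z-\lambda_{l}).
\]
By Newton's interpolation formula, this equals $q(z)$ for the real numbers
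\[
w_{j}=\frac{2^{n-j}}{2\pi i}\oint_{|z|=1/8}\Big(1-\frac{q(z)}{p(z)}\Big)\prod_{l>j}(z-\lambda_{l})\,dz .
\]
On this circle $|z-\lambda_{l}|\leq1/4$, and (\ref{ratio}) gives $|1-q/p|\leq4n(8\delta)^{k+1}\leq\eps$. Hence $|w_{j}|\leq2^{j-n}\eps/8$ and $\|w\|\leq\eps$. Both matrices have norm at most $1/16+1/2+1/e<1$. \done

\subsection{Proof of Theorem \ref{main}}
The case $n=1$ is immediate, so let $n\geq2$.

\emph{Upper bound for $L<7n$.} If $L\geq2\log2n$, Lemma \ref{low}(a) gives
\[
\int_{|t|\leq L/2}|\hat\xi^{[n]}(t)|\,dt\leq2ne^{-L/2}\leq1 .
\]
Lemma \ref{scales}, with $J=1$, $\xi_{0}=\xi^{[n]}$, $R=n$ and $\Lambda=L/2$, then gives $\Delta\leq C\log(2n)/L$. Since $\Delta\leq2$ always, we have $\Delta\leq C\min\{1,\log(2n)/L\}$ for every $L$. For $L<7n$ this is at most $C\Psi_{n}(\eps)$, because $\eps^{1/n}\geq e^{-7}$ and $n^{2}/L\geq n/7$.

\emph{Upper bound for $L\geq7n$.} Put $R=\lceil n^{2}/L\rceil$ and $m_{j}=n-jR$. Let $J$ be the first index with $m_{J}\leq0$. Set $\xi_{j}=\xi^{[m_{j}]}$ for $j<J$, and $\xi_{J}=0$. By (\ref{rolle}) and $m_{J-1}\leq R$, consecutive functions differ by at most $R$. For $0<m\leq n$,
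\[
\frac{d}{dm}\log\Lambda_{m}=-\frac{L-m}{m^{2}}\leq-\frac{6L}{7n^{2}} .
\]
As $6/7>\log2$, this gives $\Lambda_{m_{j}}\geq2^{j}\Lambda_{n}$ for $j<J$. Also $\sum_{m\geq1}4me^{-4m}<1$. By Lemma \ref{low}(b), we may apply Lemma \ref{scales} with $\Lambda=\Lambda_{n}$, and we obtain
\[
\Delta\leq\frac{C\log(2R)}{\Lambda_{n}}\leq C\eps^{1/n}\,\frac{\log(2+n^{2}/L)}{n}=C\Psi_{n}(\eps).
\]

\emph{Lower bound.} By Theorem \ref{poly} and Lemma \ref{realize}, for every $1\leq k<n$,
\begin{equation}\label{lower}
\omega_{n}(\eps)\geq c\,(\eps/n)^{1/(k+1)}\rho(n,k),
\end{equation}
and the matrices that achieve this are real and differ by rank one.

If $L\leq n$, take $k=\lceil\frac12\max\{L,\log n\}\rceil$. Then $(\eps/n)^{1/(k+1)}\geq e^{-4}$ and $n-k\geq\lfloor n/2\rfloor$. Hence $\rho(n,k)\geq\frac12\min\{1,(\log n)/L\}\geq\Psi_{n}(\eps)/6$.

If $L>n$, take $k=n-r$ with $r=\lceil n^{2}/(2L)\rceil\leq\lceil n/2\rceil$. Then $k+1\geq n/2$, and
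\[
\frac{L}{k+1}-\frac Ln=\frac{L(r-1)}{n(k+1)}\leq1,\qquad\frac{\log n}{k+1}\leq1 .
\]
So $(\eps/n)^{1/(k+1)}\geq e^{-2}\eps^{1/n}$. Also $\rho(n,k)\geq\log(2r)/n\geq\log(2+n^{2}/L)/(2n)$.

In both cases (\ref{lower}) gives $\omega_{n}(\eps)\geq c\Psi_{n}(\eps)$. \done

\section{Proofs for Section \ref{sec4}}
\subsection{Proof of Lemma \ref{mult}}
(a) With $X=\operatorname{diag}(x)$, we have $e^{iua}M=e^{-iuX}Me^{iuX}$, which has norm $\|M\|$. Integrate against $\nu$.

(b) Write $g(s)=g(-\infty)+\int g'(u)1\{s>u\}\,du$. Fix $u$. Label row $i$ by $x_{i}+u$ and column $j$ by $x_{j}$, and sort these $2n$ labels, with columns first in case of ties. Embed $M$ accordingly in a $2n\times2n$ matrix, filled with zeros. Multiplication by $1\{a_{ij}>u\}$ then becomes strictly upper triangular truncation. Repeated bisection writes this truncation as a sum of $\lceil\log_{2}2n\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Its norm is therefore at most $\lceil\log_{2}2n\rceil\|M\|$, which gives the bound in terms of $n$.

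For the other bound, fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $l=2+\max|a_{ij}|$ and $g_{l}(s)=g(s)\chi(s/l)$, so that $g(a)M=g_{l}(a)M$. We have $\|g_{l}\|_{1}\leq C_{g}l$ and $\|g_{l}'\|_{1}+\|g_{l}''\|_{1}\leq C_{g}$. Hence $|\hat g_{l}(u)|\leq C_{g}\min\{l,|u|^{-1},u^{-2}\}$ and $\|\hat g_{l}\|_{1}\leq C_{g}\log l$. Now apply (a).

(c) Put $r=\log(1/\delta)$, $f(s)=\delta^{2}e^{2s}/(1+\delta^{2}e^{2s})$ and $f_{0}(s)=1-f(s)-f(-s)$. Then
\[
f(s)e^{-s}=\frac\delta2\sech(s-r),\qquad
f_{0}(s)e^{-s}=\frac1{2\delta}\sech(s+r)-\frac\delta2\sech(s-r).
\]
The function $\sech$ is the Fourier transform of a probability density. So by (a),
\[
\|f(a)W\|\leq\tfrac\delta2\|e^{a}W\|,\qquad\|f_{0}(a)e^{-a}F\|\leq\|F\|/\delta .
\]
Since $W$ is symmetric and $f_{0}$ is even, $W$ is the sum of these two matrices and their transposes. \done

\subsection{Proof of Theorem \ref{diag}}
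(a) The first inequality is Weyl's, since $N$ and $\tilde N$ are similar to $S$ and $\tilde S$. For the second, scale so that $\max\{\|N\|,\|\tilde N\|\}=1$. Put $E=N-\tilde N$, and take any $\eps>0$ with $\eps\geq\|E\|$. The norm of $S$ is the spectral radius of $N$, and likewise for $\tilde S$, so $\|S-\tilde S\|\leq2$. We may therefore assume $\Gamma\eps\leq1$.

Let $a$ and $b$ be the difference arrays of the vectors $(\frac12\log U_{ii})_{i}$ and $(\frac12\log\tilde U_{ii})_{i}$. Then $t=a-b$ is a difference array with $\max|t_{ij}|=\frac12\log\kappa$. We have $N=e^{a}S$, $N^{T}=e^{-a}S$, $\tilde N=e^{b}\tilde S$ and $\tilde N^{T}=e^{-b}\tilde S$. Consequently,
\[
e^{-a}E=S-e^{-t}\tilde S,\qquad e^{a}E^{T}=S-e^{t}\tilde S .
\]
Solving these equations entry by entry gives
\begin{align}
S-\tilde S&=\frac{e^{-a}E}{1+e^{-t}}+\frac{e^{a}E^{T}}{1+e^{t}},\label{id1}\\
S&=\frac{e^{-a}E}{1-e^{-2t}}+\frac{e^{a}E^{T}}{1-e^{2t}}\qquad\text{wherever }t_{ij}\neq0 .\label{id2}
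\end{align}
With the cutoff $\chi$ above, write $S-\tilde S=W_{0}+W_{1}-W_{2}$, where
\[
W_{0}=\chi(t)(S-\tilde S),\quad W_{1}=(1-\chi(t))S,\quad W_{2}=(1-\chi(t))\tilde S .
\]
By (\ref{id1}) and (\ref{id2}), for $j=0,1$ we have $W_{j}=e^{-a}F_{j}+e^{a}F_{j}^{T}$ with $F_{j}=g_{j}(t)E$ and
\[
g_{0}(s)=\frac{\chi(s)}{1+e^{-s}},\qquad g_{1}(s)=\frac{1-\chi(s)}{1-e^{-2s}} .
\]
Both functions have Schwartz derivatives, so $\|F_{j}\|\leq C\Gamma\eps$ by Lemma \ref{mult}(b). On the other hand,
\[
e^{a}W_{0}=\chi(t)N-\chi(t)e^{t}\tilde N,\qquad e^{a}W_{1}=N-\chi(t)N .
\]
The functions $\chi(s)$ and $\chi(s)e^{s}$ are smooth and compactly supported, so $\|e^{a}W_{j}\|\leq C$ by Lemma \ref{mult}(a). Lemma \ref{mult}(c) with $\delta=\sqrt{\Gamma\eps}$ now gives $\|W_{0}\|+\|W_{1}\|\leq C\sqrt{\Gamma\eps}$. Exchanging the roles of $N$ and $\tilde N$ gives the same bound for $W_{2}$.

(b) The construction uses a triangular part of a Hilbert-type matrix, as does the example of \cite{Kahan}. Adding a zero row and column if necessary, we may assume $n=2m$. Define $m\times m$ matrices by
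\[
B_{ij}=\frac{1\{j\geq i\}}{j-i+1/2},\qquad B^{+}_{ij}=\frac{1\{j>i\}}{j-i-1/2}.
\]
Put $\beta=\|B\|$. Testing on the constant vector gives $\beta\geq\max\{2,c\log n\}$. Since $B^{+}$ is a column shift of $B$, we have $\|B^{+}\|\leq\beta$. The matrix $B^{T}-B^{+}$ has entries $1/(i-j+1/2)$. It is Toeplitz with symbol $\pi ie^{-i\vartheta/2}$, $0<\vartheta<2\pi$, so its norm is at most $\pi$.

Let $\delta=\min\{1,\sqrt{\eps\beta}\}\geq\eps$, and put
\[
N=\frac1{4\beta}\begin{pmatrix}0&B\\ \delta^{2}B^{T}&0\end{pmatrix},\qquad
N_{0}=\frac1{4\beta}\begin{pmatrix}0&B\\ \delta^{2}B^{+}&0\end{pmatrix}.
\]
Both have norm $1/4$, and $\|N-N_{0}\|\leq\pi\eps/4$. The matrix $N$ is diagonally symmetrizable with $U=\operatorname{diag}(\delta^{2}I,I)$, and $\lambda_{1}(N)=\delta/4$.

Reorder the indices as $1,m+1,2,m+2,\ldots$, which makes $N_{0}$ strictly upper triangular. In this order, put $b_{ij}=(j-i)\log(100/\eps)$ and
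\[
\tilde S=e^{-b}N_{0}+(e^{-b}N_{0})^{T},\qquad\tilde N=e^{b}\tilde S=N_{0}+(e^{-2b}N_{0})^{T}.
\]
Then $\tilde N$ is nonnegative and diagonally symmetrizable, with symmetrization $\tilde S$. Summing over superdiagonals shows that $e^{-b}N_{0}$ and $e^{-2b}N_{0}$ have norm at most $\eps/100$. Hence $\|\tilde N\|\leq1/2$, $\|N-\tilde N\|\leq\eps$, and
\[
\Delta(N,\tilde N)\geq\delta/4-\eps/50\geq\delta/5 .
\]

For the column-normalized version, start from this example in dimension $\lfloor n/2\rfloor$, with $\eps/3$ in place of $\eps$. Let $G$ be diagonal with $G_{jj}=(1-\|Ne_{j}\|^{2})^{1/2}$. The matrix
\[
Y_{s}=\begin{pmatrix}NU^{-1}&GU^{-1}\\ GU^{-1}&sI\end{pmatrix}
\quad\text{satisfies}\quad
N^{Y_{s}}\longrightarrow\begin{pmatrix}N&0\\ G&I\end{pmatrix}\quad(s\to\infty),
\]
and it is symmetric and nonnegative. Do the same for $\tilde N$. The two limits have norm at most $\sqrt2+1/2<2$. Their distance is at most $2\eps/3$, because $u\mapsto\sqrt{1-u^{2}}$ is $1$-Lipschitz on $[0,1/2]$. Their additional eigenvalues all equal $1$, so $\Delta$ is unchanged. Take $s$ large, and add a $1\times1$ identity block if $n$ is odd. \done

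\subsection{Proof of Corollary \ref{cond}}
Let $V,\tilde V$ be the two eigenvector matrices, and let $V^{-1}\tilde V=O_{1}\Sigma O_{2}$ be a singular value decomposition. Apply the similarity $M\mapsto O_{1}^{T}V^{-1}MVO_{1}$, which multiplies distances by at most $\kappa_{1}$. It maps $N$ to a symmetric matrix $S$, and $\tilde N$ to $\Sigma\tilde S\Sigma^{-1}$ with $\tilde S$ symmetric. For this pair we have $U=I$, $\tilde U=\Sigma^{-2}$ and $\kappa\leq\kappa_{2}^{4}$. Now use (\ref{id1}) with $a=0$, Lemma \ref{mult}(b) with $g(s)=1/(1+e^{-s})$, and Weyl's inequality. \done

\section{Proof of Theorem \ref{npcc}}
Constants here depend only on $C_{0}$, and $K\leq C_{0}$ by (A1). Write $\sigma=\sigma_{K}(\Omega)$. We may assume that $\sigma/\sqrt d$ exceeds a large constant, since otherwise the bound is trivial.

Theorem 5.2 of \cite{LR} states that, for independent edges with probabilities at most $d/n$ and $d\geq\log n$, we have $\|A-\mathbb EA\|\leq C\sqrt d$ with probability at least $1-n^{-4}$. Also $\|\mathbb EA-\Omega\|\leq1$. Together with (A2) and Chernoff's bound, this shows that with probability at least $1-n^{-3}$,
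\[
\|A-\Omega\|\leq C\sqrt d\qquad\text{and}\qquad D_{ii}\asymp d\quad\text{for all }i .
\]
We work on this event, which does not depend on $\tau$.

\emph{Symmetrization.} We have
\[
U_{ii}^{-2}=\sum_{j}\frac{A_{ij}}{(D_{ii}+\tau)(D_{jj}+\tau)}\asymp\frac{d}{(d+\tau)^{2}} .
\]
So $R=U^{1/2}D_{\tau}^{-1/2}$ satisfies $R_{ii}\asymp d^{-1/4}$, uniformly in $\tau$. The symmetrization of $N^{L_{\tau}}$ is $S=RAR$. The matrix $\tilde S=R\Omega R$ has rank $K$, and
\[
\|S-\tilde S\|\leq C,\qquad\|\tilde S\|\leq C\sqrt d,\qquad\sigma_{K}(\tilde S)\geq c\sigma/\sqrt d .
\]
The eigenvectors used by NPCC are multiples of the columns of $U^{-1/2}V$, where $V$ consists of $K$ leading orthonormal eigenvectors of $S$. Row normalization cancels the factor $U^{-1/2}$. Hence $\check X^{*}$ is the row normalization of $SVG$ for a positive diagonal $K\times K$ matrix $G$. Since the $U_{ii}$ are comparable, we may scale $G$ so that $G_{kk}\asymp1$.

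\emph{The comparison matrix.} Put $X=\tilde SVG$. Let $Q$ be the $n\times K$ matrix with orthonormal columns whose $k$-th column is a positive multiple of $(R_{ii}\theta_{i}1\{g_{i}=k\})_{i}$. By (A1), $Q_{ig_{i}}\geq c/\sqrt n$. Since $\tilde S=QQ^{T}\tilde S$, we have $X=QB$ with $B=Q^{T}\tilde SVG$. Thus row $i$ of $X$ is $Q_{ig_{i}}b_{g_{i}}$, where $b_{k}$ is the $k$-th row of $B$.

By Weyl's inequality for singular values,
\[
\sigma_{K}(\tilde SV)\geq\sigma_{K}(\tilde S)-2\|S-\tilde S\|,\qquad\|\tilde S(I-VV^{T})\|\leq2\|S-\tilde S\| .
\]
The first inequality gives $\sigma_{K}(B)\geq c\sigma/\sqrt d$. So for $k\neq l$,
\[
\Big\|\frac{b_{k}}{\|b_{k}\|}-\frac{b_{l}}{\|b_{l}\|}\Big\|\geq\frac{\sigma_{K}(B)}{\|B\|}\geq\gamma:=\frac{c\sigma}{d}.
\]
By (A2) and the Cauchy--Schwarz inequality, every row of $\tilde S$ has norm at least $c\sqrt{d/n}$. By (A1), every row of $Q^{T}\tilde S$ then has norm at least $c\sqrt d$. The second inequality now gives $\|b_{k}\|\geq c\sqrt d$. Hence every row of $X$ has norm at least $c\sqrt{d/n}$.

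Let $X^{*}$ be the row normalization of $X$. From $\big\|x/\|x\|-y/\|y\|\big\|\leq2\|x-y\|/\|y\|$, we get
\[
\|\check X^{*}-X^{*}\|_{F}^{2}\leq\frac{Cn}{d}\|(S-\tilde S)VG\|_{F}^{2}\leq\frac{Cn}{d}.
\]

\emph{Clustering.} Let row $i$ of $\bar X$ be the $k$-means center assigned to node $i$. Since $X^{*}$ has $K$ distinct rows, optimality gives $\|\bar X-X^{*}\|_{F}\leq2\|\check X^{*}-X^{*}\|_{F}$. Call a node bad if its rows in $\bar X$ and $X^{*}$ are at distance at least $\gamma/2$, and good otherwise. There are at most $Cn/(d\gamma^{2})\leq Cnd/\sigma^{2}$ bad nodes, which is fewer than the size of any community.

So every community contains a good node, and good nodes of different communities have different centers. As there are only $K$ centers, all good nodes of one community share the same center. Hence, after a permutation of the labels, only bad nodes can be misclassified. \done

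\end{document}
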